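# Optimal Recovery of Unknown Cut Points in High Dimensions: A Balanced Scan for Logistic Threshold Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In logistic threshold regression, the log-odds is a sum of step functions of $p$ covariates, with $d$ unknown cut points in all. Lin, Zhou, Geng, Xiao and Yin proved sign and $\ell_2$ consistency of a fusion penalized estimator under incoherence and $n\gtrsim d^3\log p$. Their required jump size and their error are both of order $\sqrt{d\log p/n}+d^{3/2}a_n^{1/2}$, where $a_n$ is the accuracy of cut points supplied in advance. We give a polynomial-time estimator for dependent covariates that needs only $n\gtrsim d\log p$, without incoherence or preliminary cut points. With high probability it reports no false cut point and finds every jump above a multiple of $\sqrt{\log p/n}+d\log p/n$. When all jumps are this large, it recovers their number and signs, its coefficient error is of order $\sqrt{d/n}$, and its weighted localization error is of order $d/n$. We prove matching minimax lower bounds for both errors and, when $p\ge d^3$, for the detection boundary. For independent covariates the term $d\log p/n$ can be removed.

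## 1 Introduction

Clinical risk scores often cut each continuous measurement into a few levels and add up the points attached to those levels. Learning the cuts from a response is difficult when there are many measurements. Total variation penalties were used for this purpose by Petersen et al. (2016), Alaya et al. (2019) and Bussy et al. (2018). The last two papers prove fast oracle inequalities under compatibility conditions on a binned design, but these inequalities do not determine the number or signs of the jumps. Thresholds can be estimated at rate $n^{-1}$ when there is one threshold in a known variable (Chan, 1993; Lee et al., 2014). For logistic regression with known features, sign recovery by the Lasso was established under incoherence by Ravikumar et al. (2010) and Li and Lederer (2016).

We study the model

$$
\operatorname{logit}\mathbb P(y=1\mid X=x)=f^*(x)=\beta_0^*+\sum_{m=1}^d\theta_m^*\,\mathbb I\{x_{j_m}\ge t_m^*\},\tag{1}
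$$

where the covariates $j_m$, cut points $t_m^*$ and jumps $\theta_m^*\neq0$ are unknown. The closest result is Theorem 1 of Lin et al. (2022), for their FILTER estimator. It takes as input cut points that are accurate to $a_n$. They obtain $a_n=n^{-1/2+\delta}$ by CART for independent covariates with one cut point each. The table compares their theorem with ours, at a fixed confidence level and with $d$ known up to a constant factor.

| | Lin et al. (2022) | This paper |
|---|---|---|
| Sample size | at least $d^3\log p$ | $d\log p$ |
| Smallest jump | $\sqrt{d\log p/n}+d^{3/2}a_n^{1/2}$ | $\sqrt{\log p/n}+d\log p/n$ |
| Coefficient error | $\sqrt{d\log p/n}+d^{3/2}a_n^{1/2}$ | $\sqrt{d/n}$ |
| Cut point error, fixed $d$ and jumps | $n^{-1/2+\delta}$ | $n^{-1}$ |
| Number of levels | given | estimated |

The paper makes two contributions. First, it determines the order of the smallest jump that can be found without false discoveries under unknown dependence. This order is $\sqrt{\log p/n}$ throughout the range $n\gtrsim d^3\log p$ treated by Lin et al. Second, it shows that when all jumps are detectable, the coefficients can be estimated in polynomial time at the rate available with known covariates and known cut points. No logarithmic factor is lost, and the log-odds need not be uniformly bounded.

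Several ideas come from earlier work. Alternating a constrained convex fit with sparsification follows Juditsky et al. (2020), and localization by convexity follows van de Geer (2008). Bias correction by balancing weights is due to Javanmard and Montanari (2014) and Athey et al. (2018); see Cai et al. (2023) for binary responses. Gregory et al. (2016) debias additive models, under uniform approximation assumptions that exclude jumps at unknown positions. Our lower bound for the term $d\log p/n$ adapts the hidden-support constructions of Ren et al. (2015) and Cai and Guo (2017). The additional difficulty here is that steps at neighbouring positions are almost collinear. We handle it by balancing intervals of all lengths at once, and by refitting under a constraint on how far the jumps may move.

Section 2 gives the estimator, its guarantees and the lower bounds. Section 3 treats independent covariates, and Section 4 concludes. All proofs are in the supplementary materials that follow.

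## 2 Methodology and Theoretical Properties

### 2.1 The logistic threshold regression model

We observe $3n$ independent copies of $(X,y)\in[0,1)^p\times\{0,1\}$ from (1) and split them into three subsamples of size $n$. The pairs $(j_m,t_m^*)$ are ordered lexicographically. A covariate is *associated* if it has a cut point. The vector $\mathbf B^*$ of level coefficients consists of the partial sums of the jumps within each covariate. Put $\theta^*_{\min}=\min_m|\theta_m^*|$ and $\sigma(u)=1/(1+e^{-u})$.

For an additive function $h(x)=h_0+\sum_jh_j(x_j)$ with bounded components, let $\bar h_j=\int_0^1h_j$ and

$$
[h]^2=\sum_j\int_0^1(h_j-\bar h_j)^2,\qquad \|h\|^2=\{\mathbb Eh(X)\}^2+[h]^2,\qquad \operatorname{osc}(h)=\max_j(\sup h_j-\inf h_j).
$$

Write $\mathbb P_n$ for the average over the subsample in use, and $\mathcal L(g)=\mathbb P_n\{\log(1+e^{g})-yg\}$ for the logistic loss.

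### 2.2 The BASIC estimator and its properties

We call the procedure the **BA**lanced **S**can with **I**terated **C**ut point refitting (BASIC). Its inputs are an integer bound $s$ on $d$, a bound $R$ on $\|\boldsymbol\theta^*\|_2$, a minimal spacing $\Delta$, a level $\alpha\in(0,1/2]$ and constants $A_1,\dots,A_4$.

Set $\lambda=\sqrt{\log(np)/n}$, $R_0=R/\sqrt\Delta$ and $Q=\lceil8/\Delta\rceil$. Divide $[0,1)$ into *blocks* $I_q=[(q-1)/Q,q/Q)$. Let $M$ be the largest multiple of $Q$ not exceeding $\lambda^{-2}$. An *atom* is a function $a(x)=|I|^{-1/2}\mathbb I\{x_j\in I\}$ with $I=[k/M,l/M)\subset[0,1)$. The constant $1$ is an atom. On the span $\mathcal H$ of the atoms, define

$$
N(h)=\min\Big\{\sum_a|c_a|:\ h-\sum_ac_aa\text{ is constant}\Big\}.
$$

Every minimization of $\mathcal L$ below is to accuracy $1/n$, under the extra constraint $|g(0)|\le n$.

**Step 1 (pilot, first subsample).** Let $f_0=0$ and $\rho_k=2^{-k}R_0\sqrt s$. For $k=0,1,\dots$, as long as $\rho_k\ge A_1s\lambda$, let $g_k$ minimize $\mathcal L$ over

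$$
\{g\in\mathcal H:\operatorname{osc}(g)\le R_0,\ N(g-f_k)\le\rho_k\},
$$

and let $f_{k+1}$ minimize $[g_k-f]$ over $f\in\mathcal H$ with at most $s$ jumps in total. The pilot $\tilde f$ is the last $g_k$.

**Step 2 (scan, second subsample).** For $j\le p$ and $2\le q\le Q-1$, put $\phi_q=Q(\mathbb I_{I_{q+1}}-\mathbb I_{I_{q-1}})$ and $\ell_{jq}(h)=\int_0^1\phi_qh_j$. Without using the responses of this subsample, find $v\in\mathbb R^n$ such that

$$
\|v\|_\infty\le A_2,\qquad \big|\mathbb P_n\{v\,\sigma'(\tilde f)\,a\}-\ell_{jq}(a)\big|\le A_2\lambda\quad\text{for every atom }a.\tag{2}
$$

Take $v=0$ if there is no solution. Define

$$
T_{jq}=\ell_{jq}(\tilde f)+\mathbb P_n\big[v\{y-\sigma(\tilde f)\}\big],\qquad \tau=A_3\Big\{\sqrt{\frac{\log(p/\alpha)}n}+\frac{s\log p}n\Big\}.
$$

Report $(j,q)$ if $|T_{jq}|>\tau$ and $q$ is the first maximizer of $|T_{jq'}|$ over $|q'-q|\le2$. Order the $\hat d$ reported pairs lexicographically. The $m$th pair gives a covariate $\hat j_m=j$, a *window* $J_m=I_{q-1}\cup I_q\cup I_{q+1}$, and a preliminary jump $\check\theta_m=T_{jq}$. Stop if $\hat d=0$.

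**Step 3 (refitting, third subsample).** Let $\gamma=2$. Let $\mathcal G$ be the convex set of functions

$$
g(x)=\beta_0+\sum_m\check\theta_m\int\mathbb I\{x_{\hat j_m}\ge u\}\,d\mu_m(u),
$$

where $\mu_m$ is a nonnegative measure on $J_m\cap(Qn)^{-1}\mathbb Z$ with total mass in $[1/\gamma,\gamma]$. Put $\theta_m(g)=\check\theta_m\mu_m(J_m)$, let $t_m(g)$ be the smallest median of $\mu_m$, and define

$$
W(g,\mathbf t)=\sum_m\check\theta_m^2\int|u-t_m|\,d\mu_m(u),\qquad \epsilon_d=\frac{d+\sqrt d\log(1/\alpha)}n.
$$

Let $\mathbf t^0$ consist of the left endpoints of the windows, and let $\omega_k=2^{-k}\gamma^2R^2$. For $k=0,1,\dots$, as long as $\omega_k\ge A_4\epsilon_{\hat d}$, minimize $\mathcal L$ over $\{g\in\mathcal G:W(g,\mathbf t^k)\le\gamma\omega_k\}$, and let $\mathbf t^{k+1}$ be the medians of the minimizer. With $\hat f$ the last minimizer, output $\hat\theta_m=\theta_m(\hat f)$, $\hat t_m=t_m(\hat f)$, and the partial sums $\hat{\mathbf B}$.

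The procedure takes time polynomial in $n$ and $p$. Each loop has $O(\log n)$ rounds, each likelihood fit is a convex program of polynomial size, and (2) is a linear program. The projection in Step 1 is computed by dynamic programming, first within each covariate and then to allocate the $s$ jumps.

We impose the following conditions.

**Condition 1 (Dependency).** For some $D\ge1$, each $X_j$ has density at most $D$, and $\operatorname{Var}h(X)\le D[h]^2$ for every additive $h$.

**Condition 2 (Overlap).** On a possibly enlarged probability space there is a random set $\Gamma\subset\{1,\dots,p\}$ with $\min_j\mathbb P(j\in\Gamma)\ge\kappa>0$ such that, given $\Gamma$ and $X_{\Gamma^c}$, the coordinates in $\Gamma$ are independent and uniform on $[0,1)$.

**Condition 3 (Parameters).** The cut points of each covariate are at distance at least $\Delta$ from each other and from $0$ and $1$. Also $d\le s$, $\|\boldsymbol\theta^*\|_2\le R$ and $|\mathbb Ef^*(X)|\le R$.

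**Condition 4 (Sample size).** We have $p\ge2$, $1\le s\le p/\Delta$ and $s\log(p/\alpha)\le c_0n$.

All constants depend only on $(D,\kappa,\Delta,R)$. The constants $A_1,\dots,A_4$ are taken large enough, in that order, and then $c_0$ is taken small enough.

Condition 2 prevents a covariate from being determined by the others. The estimator does not use $\Gamma$. Section S7 verifies Conditions 1 and 2, with constants free of $p$, for three designs:

- (a) independent covariates with densities in $[\kappa,D]$;
- (b) any joint density with values in $[\kappa,D]$;
- (c) Gaussian covariates whose correlation matrix has eigenvalues bounded away from $0$ and $\infty$.

In (c), we apply the normal distribution function to each coordinate, and redraw values in $[0,\Delta)$ or $[1-\Delta,1)$ uniformly within the same interval. The redrawing does not change $f^*(X)$. Case (c) includes the autoregressive designs simulated by Lin et al., and it requires neither incoherence nor a sparse precision matrix.

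Our design conditions and theirs are not nested. Theirs concern the true cut points and presuppose an accurate estimator of them, whereas ours cover all candidate positions. The bound on $\|\boldsymbol\theta^*\|_2$ is already implied by their eigenvalue condition on the Fisher information, which gives $C_{\min}\|\mathbf B^*\|_2^2\le\sup_uu^2\operatorname{sech}^2u<1$.

**Theorem 1.** *Under Conditions 1–4, the following hold with probability at least $1-\alpha-1/n$.*

1. *(Detection) Each reported window contains exactly one cut point of its covariate, and no cut point is reported twice. Each preliminary jump has the sign of the true jump and differs from it by at most $\tau$. Every cut point with $|\theta_m^*|>2\tau$ is reported.*
2. *(Sign consistency) If $d\ge1$ and $\theta^*_{\min}>2\tau$, then $\hat d=d$, and $\hat j_m=j_m$ and $\operatorname{sign}(\hat\theta_m)=\operatorname{sign}(\theta_m^*)$ for all $m$.*
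3. *($\ell_2$-consistency) Under the assumptions of part 2,*

$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2^2+\|\hat{\mathbf B}-\mathbf B^*\|_2^2+\sum_{m=1}^d\theta_m^{*2}|\hat t_m-t_m^*|\le C\,\frac{d+\sqrt d\log(1/\alpha)}n.\tag{3}
$$

Part 1 places no lower bound on the other jumps. The right side of (3) involves neither $p$ nor $s$. If $d\le\sqrt{n/\log p}$, we may take $s=\lfloor\min\{\sqrt{n/\log p},\,p/\Delta\}\rfloor$. For fixed $\alpha$ this gives $\tau\asymp\sqrt{\log p/n}$ without knowledge of $d$.

As an example, take the scaling used by Lin et al.: $d\asymp n^{c_1}$ and $\log p\asymp n^{c_2}$, with $0<c_1<1/10$ and $1/2+2c_1<c_2<1-3c_1$. Their coefficient bound $n^{(c_1+c_2-1)/2}$ is slower than $n^{-1/4}$. Ours is $n^{(c_1-1)/2}$, which is faster than $n^{-9/20}$. The required jump is smaller by a factor $\sqrt d$.

The fitted function also predicts at the parametric rate.

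**Corollary 2.** *Under the assumptions of Theorem 1(2), and with the same probability, a new observation satisfies $\mathbb E_X\{\hat f(X)-f^*(X)\}^2\le C\epsilon_d$. The excess misclassification risk of $\mathbb I\{\hat f>0\}$ is at most $C\sqrt{\epsilon_d}$.*

We close the section with the lower bounds.

**Theorem 3.** *Let $\kappa\le1/2$, $D\ge6$, $\Delta\le1/4$ and $R\ge1$, and assume Condition 4. For any selected set $\hat S$ of covariates and any estimators $\hat{\boldsymbol\theta},\hat{\mathbf t}$, there are laws satisfying Conditions 1–3 as follows.*

1. *Under one law, $X$ is uniform, all jumps have size at least $c\sqrt{\log p/n}$, and $\hat S$ differs from the set of associated covariates with probability at least $1/4$.*
2. *Suppose $s\ge2$ and $p\ge s^3$. Under one law, with probability at least $1/4$, $\hat S$ contains a non-associated covariate or omits one with a jump of size at least $cs\log p/n$.*
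3. *Suppose $1\le d\le\min(s,p)$ and $n^{-1/2}\le\vartheta\le(4d)^{-1/2}$. For each of the losses $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2^2$ and $\sum_m\theta_m^{*2}|\hat t_m-t_m^*|$, there is a law with uniform $X$, $j_m=m$ and $d$ jumps in $[\vartheta,2\vartheta]$, under which that loss is at least $d/(64n)$ with probability at least $1/8$.*

Thus, for fixed small $\alpha$, the detection boundary in Theorem 1(1) has the optimal order when $p\ge s^3$. The signal condition for sign consistency has the optimal order when $s^2\log p\lesssim n$. The rate in (3) cannot be improved.

## 3 Estimating threshold points marginally

Lin et al. observed that, for independent covariates, cut points can be estimated one covariate at a time. Marginal screening by decision stumps was also analysed by Klusowski and Tian (2020) and Banihashem et al. (2023). Combining this idea with Step 3 gives the optimal signal condition over the whole range $d\log p\lesssim n$.

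Omit Step 1. In Step 2, let $T_{jq}$ be the mean response over $\{X_j\in I_{q+1}\}$ minus the mean response over $\{X_j\in I_{q-1}\}$, and replace $\tau$ by $\tau_0=A_3\sqrt{\log(p/\alpha)/n}$. Run Step 3 with a sufficiently large constant $\gamma$.

**Theorem 4.** *Let the covariates be independent with densities in $[\kappa,D]$, and assume Conditions 3 and 4. With probability at least $1-\alpha-1/n$, the reported windows contain distinct true cut points, their signs are correct, and every jump of size greater than $C\tau_0$ is reported. If $d\ge1$ and $\theta^*_{\min}>C\tau_0$, the conclusions of Theorem 1(2)–(3) and Corollary 2 hold on the same event.*

By Theorems 3 and 4, the term $s\log p/n$ in the detection boundary is caused by dependence among the covariates.

## 4 Discussion and Conclusion

We have determined the minimax detection boundary for logistic threshold regression under unknown dependence. When all jumps exceed it, a polynomial-time procedure recovers the levels and attains the optimal coefficient and localization rates.

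These guarantees concern a new estimator, and we do not claim them for FILTER. We have not optimized the tuning constants or studied numerical performance. One case of exact recovery remains open. The laws used for Theorem 3(2) contain small jumps, so we do not know whether the term $s\log p/n$ is necessary when the covariates are dependent, $s^2\log p\gg n$, and every jump is assumed to be large.

## Supplementary Materials

### S1 Preliminary results

The constants $c,C>0$ may change from line to line, and $\varepsilon_i$ are independent Rademacher signs. Considering $p\ge n^{1/4}$ and $p<n^{1/4}$ separately, and using $s\le p/\Delta$, gives

$$
s\lambda^2\le C(n^{-1/2}+s\log p/n).\tag{4}
$$

By Condition 4 we may therefore take $n$ large and $s\lambda^2$ small, so that $M\ge\lambda^{-2}/2\ge s$.

Each covariate has at most $1/\Delta$ cut points. Hence $\operatorname{osc}(f^*)\le R_0$, $[f^*]\le R_0/2$ and $\mathbb Ef^{*2}\le C$. Also $|f^*(0)|\le R+R\sqrt d\le n$. Condition 1 gives $\mathbb Eh^2\le D\|h\|^2$.

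Let $f^\circ$ and $f^\bullet$ be obtained from $f^*$ by rounding the cut points down to multiples of $1/M$ and $1/(Qn)$, respectively. Rounding keeps each cut point in its block. It also preserves the value at $0$ and the bounds on $\operatorname{osc}$ and $[\cdot]$. For mesh $\delta$, the rounding error $e$ satisfies $[e]^2\le R^2\delta$ and $\mathbb E|e|\le DR\sqrt d\,\delta$. Thus

$$
\|f^\circ-f^*\|^2\le C\lambda^2,\qquad \mathbb E|f^\circ-f^*|\le C\sqrt s\,\lambda^2,\qquad \|f^\bullet-f^*\|^2\le C/n.\tag{5}
$$

Let $\mathcal E(g)=\mathbb E\mathcal L(g)-\mathbb E\mathcal L(f^*)$. Taylor's formula gives

$$
\mathcal E(f^*+h)=\mathbb E\Big[h^2\int_0^1(1-u)\sigma'(f^*+uh)\,du\Big]\le\mathbb Eh^2/8.\tag{6}
$$

**Lemma S1.** *For each $b>0$ there is $c_b>0$ such that $\mathcal E(f^*+h)\ge c_b\|h\|^2$ for all additive $h$ with $\|h\|\le b$ and $\operatorname{osc}(h)\le b$.*

*Proof.* Let $\mathcal W$ be the sigma-field generated by $(\Gamma,X_{\Gamma^c})$. Write $h=h'+H$, where $h'=\mathbb E(h\mid\mathcal W)$ and $H=\sum_{j\in\Gamma}\{h_j(X_j)-\bar h_j\}$. Write $f^*=f'+F$ in the same way. Put

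$$
V=\mathbb E(H^2\mid\mathcal W)=\sum_{j\in\Gamma}\int(h_j-\bar h_j)^2\le b^2.
$$

The summands are conditionally independent, centred and bounded. Expanding the products gives

$$
\mathbb E(H^4\mid\mathcal W)\le b^2V+3V^2,\qquad \mathbb E(H^2F^2\mid\mathcal W)\le(R_0^2+3[f^*]^2)V.
$$

Hence $\mathbb E\{h^2(H^2+F^2)\mid\mathcal W\}\le C(h'^2+V)$. Since $\mathbb E(h^2\mid\mathcal W)=h'^2+V$, a large constant $z$ satisfies

$$
\mathbb E\big[h^2\,\mathbb I\{|H|\le z,|F|\le z\}\mid\mathcal W\big]\ge(h'^2+V)/2.
$$

By Chebyshev's inequality we may enlarge $z$ so that $G=\{|h'|\le z,|f'|\le z\}$ has probability at least $1-\kappa/2$. Then (6) gives $\mathcal E(f^*+h)\ge\frac14\sigma'(4z)\,\mathbb E\{\mathbb I_G(h'^2+V)\}$.

Now $\mathbb P(G,\ j\in\Gamma)\ge\kappa/2$ and $\operatorname{Var}h'\le D[h]^2$. Therefore

$$
\mathbb E(\mathbb I_GV)\ge\frac\kappa2[h]^2,\qquad \mathbb E(\mathbb I_Gh'^2)\ge\frac14(\mathbb Eh)^2-D[h]^2.
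$$

Adding $\kappa/(4D)$ times the second inequality to the first proves the claim. ∎

**Lemma S2.** *For each $b>0$ there is $c_*>0$ with the following property. Let $\mathcal C$ be a nonrandom, finite-dimensional convex set of additive functions with $\operatorname{osc}\le b$. Let $f\in\mathcal C$, $0<r\le b$ and $\mathcal C(r)=\{g-f:g\in\mathcal C,\ \|g-f\|\le r\}$. Suppose the functions in $\mathcal C(r)$ are bounded in absolute value by $U\ge1$, and*

$$
\|f-f^*\|^2+\frac1n+\mathbb E\sup_{h\in\mathcal C(r)}|\mathbb P_n\varepsilon h|\le c_*r^2.\tag{7}
$$

*Then, with probability at least $1-\exp(-c_*nr^2/U)$, every $g\in\mathcal C$ with $\mathcal L(g)\le\mathcal L(f)+1/n$ satisfies $\|g-f\|<r$.*

*Proof.* Let $Z$ be the supremum over $\mathcal C(r)$ of the absolute deviation of $\mathcal L(f+h)-\mathcal L(f)$ from its mean. The loss is 1-Lipschitz, so symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give $\mathbb EZ\le4c_*r^2$.

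For a class with second moments at most $v$ and envelope $U$, the inequality of Bousquet (2002) gives $Z\le2\mathbb EZ+C\sqrt{vx/n}+CUx/n$ with probability at least $1-e^{-x}$. Taking $v=Dr^2$ and $x=c_*nr^2/U$, we obtain $Z\le C\sqrt{c_*}\,r^2$.

Suppose on this event that some $g$ as in the statement has $\|g-f\|\ge r$. Take $g'$ on the segment from $f$ to $g$ with $\|g'-f\|=r$. Convexity gives $\mathcal L(g')\le\mathcal L(f)+1/n$, so

$$
\mathcal E(g')\le\mathcal E(f)+1/n+Z\le C\sqrt{c_*}\,r^2.
$$

But $r/2\le\|g'-f^*\|\le2b$ and $\operatorname{osc}(g'-f^*)\le b+R_0$. Lemma S1 then gives $\mathcal E(g')\ge cr^2$, a contradiction for small $c_*$. ∎

### S2 The pilot

Every atom satisfies $0\le a\le1/\lambda$ and $\mathbb Ea^2\le D$. If $h=b_0+\sum_ac_aa$ with $b_0$ constant, then $|b_0|\le|\mathbb Eh|+\sqrt D\sum_a|c_a|$. Since $1$ is an atom, each $h\in\mathcal H$ has a representation

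$$
h=\sum_ac_aa,\qquad\sum_a|c_a|\le\|h\|+CN(h).\tag{8}
$$

If $h\in\mathcal H$ has at most $k$ jumps, its nonconstant components have at most $2k$ constant pieces in total. Applying Cauchy–Schwarz to these pieces gives

$$
N(h)\le\sqrt{2k}\,[h].\tag{9}
$$

**Lemma S3.** *With probability at least $1-n^{-2}$, we have $\|\tilde f-f^\circ\|\le C\sqrt s\,\lambda$ and $N(\tilde f-f^\circ)\le Cs\lambda$.*

*Proof.* The loop runs at least once because $s\lambda^2$ is small. For each round put $r_k=\rho_k/(8\sqrt s)$, so that $A_1\sqrt s\,\lambda/8\le r_k\le R_0$. We apply Lemma S2 with $f=f^\circ$ and the nonrandom set

$$
\mathcal C_k=\{g\in\mathcal H:\operatorname{osc}(g)\le R_0,\ N(g-f^\circ)\le2\rho_k\}.
$$

There are at most $pM^2$ atoms, so Bernstein's inequality gives $\mathbb E\max_a|\mathbb P_n\varepsilon a|\le C\lambda$. By (8), the expectation in (7) is at most $C\lambda\rho_k\le Cr_k^2/A_1$. Together with (5), this verifies (7) for large $A_1$.

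By (8) we may take $U=C\rho_k/\lambda$, and then $nr_k^2/U\ge cA_1\log(np)$. So the conclusion of Lemma S2 holds in all rounds with probability at least $1-n^{-2}$.

On this event we show by induction that $N(f_k-f^\circ)\le\rho_k$. For $k=0$ this follows from (9). If it holds for $k$, then $f^\circ$ is feasible in round $k$ and $g_k\in\mathcal C_k$. Hence $\|g_k-f^\circ\|<r_k$. Since $f^\circ$ is a candidate in the projection, $[f_{k+1}-f^\circ]\le2r_k$. Then (9) gives

$$
N(f_{k+1}-f^\circ)\le4\sqrt s\,r_k=\rho_{k+1}.
$$

In the last round $\rho_k<2A_1s\lambda$, which gives both bounds. ∎

### S3 The scan

**Lemma S4.** *With probability at least $1-\alpha/2-1/n$, we have $\max_{j,q}|T_{jq}-\ell_{jq}(f^\circ)|\le\tau$.*

*Proof.* Condition on a first subsample satisfying Lemma S3. Then $\mathbb E\tilde f^2\le C$.

*Feasibility of (2).* Let $\tilde f_{-j}$ be $\tilde f$ with its $j$th argument set to $0$, so that $|\tilde f-\tilde f_{-j}|\le R_0$. For a large constant $z$, the event $G_j=\{j\in\Gamma,\ |\tilde f_{-j}(X)|\le z\}$ has probability at least $\kappa/2$. Define

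$$
v^*=\frac{\mathbb I_{G_j}\,\phi_q(X_j)}{\mathbb P(G_j)\,\sigma'(\tilde f(X))},\qquad\text{so that}\qquad|v^*|\le\frac{2Q}{\kappa\,\sigma'(z+R_0)}.
$$

The event $G_j$ is determined by $(\Gamma,X_{-j})$, and on it $X_j$ is conditionally uniform. Since $\int\phi_q=0$, it follows that $\mathbb E\{v^*\sigma'(\tilde f)a\}=\ell_{jq}(a)$ for every atom, whichever covariate the atom involves.

The variable $v^*\sigma'(\tilde f)a$ has variance at most $C$ and is bounded by $C/\lambda$. Attach to each observation a copy of $\Gamma$ drawn from its conditional law given $X$. Bernstein's inequality and a union bound over at most $p^2QM^2$ choices show that the values of $v^*$ satisfy (2) for all $(j,q)$, with probability at least $1-n^{-2}$. Thus all the programs are feasible.

*Error of the statistic.* Put $h=f^\circ-\tilde f$. For the weights chosen by the algorithm,

$$
\begin{aligned}
T_{jq}-\ell_{jq}(f^\circ)={}&\mathbb P_n\big[v\{y-\sigma(f^*)\}\big]+\big[\mathbb P_n\{v\sigma'(\tilde f)h\}-\ell_{jq}(h)\big]\\
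&+\mathbb P_n\big[v\{\sigma(f^*)-\sigma(\tilde f)-\sigma'(\tilde f)h\}\big].
\end{aligned}
$$

Given the covariates, the weights are fixed and bounded. By Hoeffding's inequality, the first term is at most $C\sqrt{\log(p/\alpha)/n}$ in absolute value for all $(j,q)$, with probability at least $1-\alpha/2$.

The second term is at most $Cs\lambda^2$ in absolute value, by (2), (8) and Lemma S3.

The third is at most $A_2\mathbb P_nV$ in absolute value, where $V=|f^*-f^\circ|+\min(h^2,|h|)$. By (5), (8) and Lemma S3, we have $\mathbb EV\le Cs\lambda^2$ and $0\le V\le Cs$. Bernstein's inequality gives

$$
\mathbb P_nV\le2\mathbb EV+Cs\log n/n\le Cs\lambda^2
$$

with probability at least $1-n^{-2}$. The lemma follows from (4) and $3n^{-2}\le1/n$. ∎

Let $q_m$ be the index of the block containing $t_m^*$.

**Lemma S5.** *Suppose $|T_{jq}-\sum_{m:j_m=j}\nu_m\pi_{mq}|\le\tau$ for all $(j,q)$, where $\pi_{mq}\in[0,1]$ equals $1$ for $q=q_m$ and $0$ for $|q-q_m|>1$. Then Theorem 1(1) holds with $\nu_m$ in place of $\theta_m^*$. Moreover, the windows of a covariate remain disjoint and inside $[0,1)$ when enlarged by one block on each side.*

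*Proof.* Within a covariate, the indices $q_m$ differ by at least $8$, and $9\le q_m\le Q-7$. Any index with $|T_{jq}|>\tau$ lies in a triple $\{q_m-1,q_m,q_m+1\}$, and $T_{jq}$ then has the sign of $\nu_m$.

Each triple containing such an index yields exactly one report, namely its first maximizer $\hat q$. The reported window contains $I_{q_m}$ and is shorter than $\Delta$. Furthermore,

$$
|\nu_m|-\tau\le|T_{jq_m}|\le|T_{j\hat q}|\le|\nu_m|+\tau.
$$

If $|\nu_m|>2\tau$, then $|T_{jq_m}|>\tau$, so the triple yields a report. The enlarged window lies within blocks $q_m-3,\dots,q_m+3$, which proves the last assertion. ∎

### S4 The refitting step

**Lemma S6.** *Let $U_1,\dots,U_n$ be i.i.d. with density at most $D$. For fixed $t$ and $0<a\le1$,*

$$
\mathbb E\sup_u\Big\{\Big|\sum_i\varepsilon_i\big(\mathbb I\{U_i\ge u\}-\mathbb I\{U_i\ge t\}\big)\Big|-an|u-t|\Big\}\le C/a.
$$

*Proof.* We treat $u\ge t$; the other side is the same. Call the inner sum $Z(u)$. Lévy's maximal inequality given the $U_i$, followed by Bernstein's inequality, yields

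$$
\mathbb P\Big(\sup_{t\le u\le t+\delta}|Z(u)|\ge z\Big)\le4\exp\Big(-\frac{z^2}{2Dn\delta+z}\Big).
$$

On the slice $l\le na^2(u-t)\le l+1$, the subtracted term is at least $l/a$. For $x\ge1$, the supremum therefore exceeds $x/a$ with probability at most $4\sum_{l\ge0}e^{-(x+l)/(2D+1)}$. Integrating over $x$ proves the claim. ∎

**Lemma S7.** *Fix $d\ge1$ windows, one for each cut point, with the properties in Lemma S5. Suppose $\theta_m^*/\check\theta_m\in[1/\gamma,\gamma]$ for all $m$, where $\gamma$ is a constant. With probability at least $1-\alpha/2$ over the third subsample, (3) holds and $\|\hat f-f^*\|^2\le C\epsilon_d$.*

*Proof.* The function $f^\bullet$ lies in $\mathcal G$, with $\mu_m$ a mass $\theta_m^*/\check\theta_m$ at the rounded cut point $t_m^\bullet$. Every $g\in\mathcal G$ has $\operatorname{osc}(g)\le\gamma^2R_0$. Write $\varrho(\mathbf t)=\sum_m\check\theta_m^2|t_m-t_m^\bullet|$.

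*From functions to parameters.* We claim that every $g\in\mathcal G$ satisfies

$$
\|\boldsymbol\theta(g)-\boldsymbol\theta^*\|_2^2+\varrho(\mathbf t(g))\le C_1[g-f^\bullet]^2,\qquad C_1=4Q+32\gamma^2.\tag{10}
$$

Put $h=g-f^\bullet$ and $j=j_m$. Let $E_m$ be the integral of $(h_j-\bar h_j)^2$ over the enlarged window, so that $\sum_mE_m\le[h]^2$.

On the two blocks adjacent to $J_m$, the function $h_j$ takes constant values $e_-$ and $e_+$, with $e_+-e_-=\theta_m(g)-\theta_m^*$. Since $(e_\pm-\bar h_j)^2\le QE_m$,

$$
\{\theta_m(g)-\theta_m^*\}^2\le4QE_m,\qquad\int_{J_m}(h_j-e_\pm)^2\le8E_m.
$$

If $t_m(g)\le u<t_m^\bullet$, the median property gives $|h_j(u)-e_-|\ge|\check\theta_m|/(2\gamma)$. If $t_m^\bullet\le u<t_m(g)$, the same bound holds with $e_+$. Hence $\check\theta_m^2|t_m(g)-t_m^\bullet|\le32\gamma^2E_m$, which proves (10).

*The empirical process.* For each round let

$$
r_k^2=\omega_k/(2C_1),\qquad\mathcal C_k=\{g\in\mathcal G:W(g,\mathbf t^\bullet)\le2\gamma\omega_k\}.
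$$

We verify (7) with $f=f^\bullet$. Write $S_{m,u}(x)=\mathbb I\{x_{j_m}\ge u\}$. Each $h=g-f^\bullet\in\mathcal C_k(r_k)$ has the form

$$
h=b_0+\sum_m\{\theta_m(g)-\theta_m^*\}S_{m,t_m^\bullet}+\sum_m\check\theta_m\int(S_{m,u}-S_{m,t_m^\bullet})\,d\mu_m(u).\tag{11}
$$

Taking expectations and using Cauchy–Schwarz and (10),

$$
|b_0|\le r_k+\sqrt{C_1d}\,r_k+D\sqrt{\gamma d\,W(g,\mathbf t^\bullet)}\le C\sqrt d\,r_k.
$$

The first two terms of (11) therefore contribute at most $Cr_k\sqrt{d/n}$ to the expectation in (7).

For the third term, fix $0<\eta\le1/(\gamma R)$ and apply Lemma S6 with $a=\eta|\check\theta_m|$. This gives random variables $\xi_m\ge0$ with $\mathbb E\xi_m\le C/(n\eta)$ such that, for all $u$,

$$
\big|\check\theta_m\,\mathbb P_n\varepsilon(S_{m,u}-S_{m,t_m^\bullet})\big|\le\eta\check\theta_m^2|u-t_m^\bullet|+\xi_m.
$$

Integrating against $\mu_m$ and summing over $m$, we obtain

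$$
\mathbb E\sup_{h\in\mathcal C_k(r_k)}|\mathbb P_n\varepsilon h|\le Cr_k\sqrt{d/n}+C\eta r_k^2+\frac{Cd}{n\eta}.
$$

In every round $r_k^2\ge cA_4d/n$. Choosing $\eta$ small and then $A_4$ large verifies (7), in view of (5).

We may take $U=C\sqrt d$, because $|h|\le|\mathbb Eh|+C\|\boldsymbol\theta^*\|_1$. The total failure probability in Lemma S2 is thus at most

$$
\sum_k\exp(-cn\omega_k/\sqrt d)\le\sum_{l\ge0}\exp\big[-cA_42^l\{1+\log(1/\alpha)\}\big]\le\alpha/2.
$$

*Induction.* The loop runs at least once because $\epsilon_d\le2c_0$. Initially $\varrho(\mathbf t^0)\le\sum_m\check\theta_m^2\le\omega_0$.

Suppose $\varrho(\mathbf t^k)\le\omega_k$. Then $f^\bullet$ is feasible in round $k$, and the triangle inequality puts every feasible function in $\mathcal C_k$. By Lemma S2, the minimizer is within $r_k$ of $f^\bullet$. By (10), $\varrho(\mathbf t^{k+1})\le C_1r_k^2=\omega_{k+1}$.

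In the last round $\omega_k<2A_4\epsilon_d$. The conclusions follow from (5), (10) and the two bounds

$$
\sum_m\theta_m^{*2}|\hat t_m-t_m^*|\le\gamma^2\varrho(\hat{\mathbf t})+R^2/n,\qquad\|\hat{\mathbf B}-\mathbf B^*\|_2\le\Delta^{-1}\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2.\qquad∎
$$

### S5 Proofs of Theorem 1, Corollary 2 and Theorem 4

*Proof of Theorem 1.* We have $\ell_{jq}(f^\circ)=\sum_{m:j_m=j}\theta_m^*\pi_{mq}$, where $\pi_{mq}=\int_{t_m^\circ}^1\phi_q$ and $t_m^\circ\in I_{q_m}$ is the rounded cut point. These numbers meet the requirements of Lemma S5. Part 1 follows from Lemmas S4 and S5.

If $\theta^*_{\min}>2\tau$, all cut points are reported and $\theta_m^*/\check\theta_m\in[2/3,2]$. Step 3 preserves the signs of the $\check\theta_m$, which proves part 2. Part 3 follows from Lemma S7, applied conditionally on the first two subsamples. ∎

*Proof of Corollary 2.* The first bound follows from Lemma S7 and Condition 1. The excess risk of the plug-in classifier is at most $2\mathbb E_X|\sigma(\hat f)-\sigma(f^*)|$, which gives the second. ∎

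*Proof of Theorem 4.* Write $f^*=f_j^*+f_{-j}^*$ with $f_j^*(0)=0$. By independence,

$$
\mathbb E(y\mid X_j=u)=\mathbb E\,\sigma\{f_j^*(u)+f_{-j}^*(X)\}.
$$

This is a step function with the same cut points as $f_j^*$. Call its jumps $\nu_m$. We have $|f_j^*|\le R_0$, and $\mathbb P(|f_{-j}^*|\le z)\ge1/2$ for a constant $z$. The mean value theorem gives $\nu_m/\theta_m^*\in[c',1/4]$, with $c'=\sigma'(z+R_0)/2$.

The population version of $T_{jq}$ is $\sum_{m:j_m=j}\nu_m\pi_{mq}$, where

$$
\pi_{mq}=\mathbb P(X_j\ge t_m^*\mid X_j\in I_{q+1})-\mathbb P(X_j\ge t_m^*\mid X_j\in I_{q-1}).
$$

All blocks contain at least $\kappa n/(2Q)$ observations, except with probability at most $pQe^{-cn}\le1/n$. Hoeffding's inequality then gives the hypothesis of Lemma S5 with $\tau_0$, at a further cost of $\alpha/2$. This proves the first assertion with $C=2/c'$.

If $\theta^*_{\min}>2\tau_0/c'$, then $\theta_m^*/\check\theta_m\in[1/\gamma,\gamma]$ for $\gamma=2/c'$, and Lemma S7 applies. ∎

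### S6 Proof of Theorem 3

Put $Y=2y-1$ and $Z_j=2\mathbb I\{X_j\ge1/2\}-1$. Let $P_0$ be the law with uniform $X$ and $f^*=0$. If a mixture $\bar P$ of sample laws satisfies $\chi^2(\bar P,P_0^{3n})\le1$, their total variation distance is at most $1/2$. Consequently,

$$
P_0^{3n}(\hat S\ne\emptyset)+\bar P(\hat S=\emptyset)\ge1/2.
$$

For parts 1 and 2, it therefore suffices to construct such a mixture from admissible laws with the stated jumps.

*Part 1.* Take the density $1+\eta YZ_j$ with respect to $P_0$, where $\eta^2=\log p/(3n)$. The covariates are uniform, $\mathbb Ef^*=0$, and the only jump is $2\log\{(1+\eta)/(1-\eta)\}\in[4\eta,1]$. Mixing uniformly over $j$ gives $\chi^2=\{(1+\eta^2)^{3n}-1\}/p\le1$.

*Part 2.* Let $k=s-1$ and $\eta^2=\log p/(72n)$. For $S\subset\{2,\dots,p\}$ of size $k$, take the density

$$
L_S=\prod_{j\in S}\big[1+Z_j\tanh\{\eta(Y+Z_1)\}\big]=\prod_{j\in S}\frac{e^{\eta Z_j(Y+Z_1)}}{\cosh\{\eta(Y+Z_1)\}}
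$$

with respect to $P_0$. Its log-odds is

$$
f^*=2\eta\sum_{j\in S}Z_j-kZ_1\log\cosh(2\eta).
$$

There are $s$ cut points, all at $1/2$. The jump of covariate 1 has size between $2k\eta^2$ and $4k\eta^2$, so it is at least $cs\log p/n$. Symmetry gives $\mathbb Ef^*=0$. Since $k\eta^2$ is small, $\|\boldsymbol\theta^*\|_2\le1$, and Condition 3 holds.

The event $\{Y=-Z_1\}$ has probability $1/2$, and conditionally on it $X$ is uniform on the cube. Taking $\Gamma$ to be the full set on this event, and empty otherwise, verifies Condition 2.

For Condition 1, note that $X_1$ is uniform. Given $(Y,X_1)$, the other coordinates are independent with densities at most $2$. Centre the components of $h$ so that $\bar h_j=0$. The conditional variance of $\sum_{j\ge2}h_j$ is at most $2\sum_{j\ge2}\int h_j^2$. Its squared conditional mean is at most $4k\eta^2\sum_{j\ge2}\int h_j^2\le\sum_{j\ge2}\int h_j^2$. Hence $\operatorname{Var}h\le6[h]^2$.

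Form $k$ disjoint groups of $G=\lfloor(p-1)/k\rfloor$ indices in $\{2,\dots,p\}$, and let $S$ contain one uniform draw from each. Since $p\ge s^3$, we have $k/G\le2p^{-1/3}$. Conditioning on $(Y,Z_1)$ gives $\mathbb E_0L_SL_{S'}\le(1+4\eta^2)^{|S\cap S'|}$. For independent draws, $|S\cap S'|$ is binomial with parameters $k$ and $1/G$. Thus

$$
1+\chi^2\le\exp\Big\{\frac kG\big(e^{12n\eta^2}-1\big)\Big\}\le\exp\{2p^{-1/3}(p^{1/6}-1)\}\le e^{1/2}<2.
$$

*Part 3.* Let $X$ be uniform and $f^*(x)=\sum_{m\le d}\theta_m(\mathbb I\{x_m\ge t_m\}-1+t_m)$. We use two hypercubes:

- for the coefficient loss, $t_m=1/2$ and $\theta_m\in\{\vartheta,\vartheta+n^{-1/2}\}$;
- for the localization loss, $\theta_m=\vartheta$ and $t_m\in\{1/2,\ 1/2+1/(4n\vartheta^2)\}$.

All these laws satisfy Conditions 1–3. The log-odds at adjacent vertices differ by at most $1/(4n)$ in mean square. By (6), the sample laws have Kullback–Leibler divergence at most $3/32$, so their total variation distance is below $1/2$.

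Round any estimator to the nearest vertex. By Assouad's lemma, its expected Hamming error is at least $d/4$ at some vertex. There, the Hamming error is at least $d/8$ with probability at least $1/8$. Each wrong coordinate contributes at least $1/(8n)$ to the relevant loss. ∎

### S7 Examples satisfying Conditions 1 and 2

In cases (a) and (b), the upper density bound gives Condition 1. For Condition 2 in case (a), write each marginal law as a mixture with weight $\kappa$ on the uniform law. Let $\Gamma$ collect the coordinates drawn from the uniform part. In case (b), do the same with the joint law.

In case (c), let $\xi\sim N(0,\Sigma)$ be the original covariates, with $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$. The transformed marginals are uniform. By the Schur product theorem, every entrywise power of $\Sigma$ of order at least one is at most $\Lambda I$. Hermite expansion therefore gives

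$$
\operatorname{Var}\sum_jg_j(\xi_j)\le\Lambda\sum_j\operatorname{Var}g_j(\xi_j),
$$

as in Guo and Zhang (2022). Apply this to $g_j(\xi_j)=\mathbb E\{h_j(X_j)\mid\xi_j\}$ and add the variances of the independent redraws. This gives Condition 1 with $D=\Lambda$.

For Condition 2, write $\xi=\xi'+\Lambda^{-1/2}\zeta$, where $\zeta\sim N(0,I)$ is independent of $\xi'\sim N(0,\Sigma-\Lambda^{-1}I)$. Given $\xi'$, the coordinates of $X$ are independent. The event $\{|\xi_j'|\le1\}$ has probability at least $1/2$. On it, the conditional density of $X_j$ is at least some $c(\Lambda,\Delta)>0$ throughout $[0,1)$; the redrawing ensures this in the two tails. Splitting off the uniform part conditionally on $\xi'$, as in case (a), gives Condition 2 with $\kappa=c(\Lambda,\Delta)/2$. ∎
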